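# Tight Bounds on Rounds of Evaluation for the Linear Multiple Choice Knapsack Problem with Sorted Convex Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Linear Multiple Choice Knapsack Problem when each of its $K$ sets describes a convex piecewise linear function with $n$ segments, sorted and read on demand. Zemel's sublinear algorithm for this case nests two binary searches. We show that the resulting depth is unavoidable in general. If one segment of each function may be read per round, then for large $n$ and $3\le K\le 2^{n^{1/5}}$ an exact solution takes $\Theta(\log n\cdot\min\{K,\log Kn\})$ rounds. The lower bound holds for randomized algorithms, even if each function has a known uniform grid. For large $n$ and all $K\ge3$, we also determine, up to a constant factor, the number of rounds when $P$ reads per round may be placed freely. For $P=K\ge\log n$ it is $\Theta((\log n/\log\log n)^2)$. Computation between rounds is not counted.

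## I. Introduction

We are concerned with the linear program

$$\text{(LMCK)}\qquad Z^*=\min\ \sum_{k=1}^K\sum_{j=0}^n c_{kj}x_{kj}$$

$$\text{subject to}\quad \sum_{k=1}^K\sum_{j=0}^n a_{kj}x_{kj}=b, \tag{1}$$

$$\sum_{j=0}^n x_{kj}=1,\qquad k=1,\dots,K, \tag{2}$$

$$x\ge0. \tag{3}$$

We assume throughout that the data are *sorted and convex*. That is, $a_{k0}<\dots<a_{kn}$, and the piecewise linear function $f_k$ through the points $(a_{kj},c_{kj})$ is convex. With $z_k=\sum_j a_{kj}x_{kj}$, the problem is to minimize $\sum_k f_k(z_k)$ subject to $\sum_k z_k=b$. The $j$th *segment* of $f_k$ has *width* $a_{kj}-a_{k,j-1}$. A set is *uniform* if all its segments have the same width. Let $N=Kn$. Logarithms are to base 2 unless indicated.

Zemel [15] transformed (LMCK) into a continuous knapsack problem whose items are the segments. An optimal solution takes them in order of slope until (1) is met. For sorted convex data he obtained an algorithm, KNAPSACK, with running time $O(K\log^2 n)$. He observed that this sublinear bound applies when the functions are evaluated only as needed. A bound of the same order appears in [3]. Unsorted data can be handled in linear time [4], [16].

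When all widths in all sets are equal, the problem is selection in sorted lists. There the corresponding squared logarithm, due to Galil and Megiddo [7], was removed by Frederickson and Johnson [6]. Their bound $O(K\log n)$ is optimal for comparison algorithms; see also [9]. The linear lower bound of [8] for weighted selection in sorted lists does not apply to (LMCK), where the partial sums of the widths are available as the coefficients $a_{kj}$.

This raises the question of whether the second logarithm in Zemel's bound is inherent. We show that it can be removed from the number of evaluations, but not from the number of successive rounds in which the functions are evaluated.

To *read* a segment is to obtain both coordinates of both of its endpoints. A *sweep* reads at most one segment of every set. A *$P$-round* reads at most $P$ segments, placed anywhere. The reads of a sweep or round may depend in any way on the answers in earlier ones. For $n$ larger than an absolute constant we prove the following.

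**(a)** If $3\le K\le 2^{n^{1/5}}$, the number of sweeps needed to solve (LMCK) is¹

$$\Theta\big(\log n\cdot\min\{K,\log N\}\big). \tag{4}$$

**(b)** If $K\ge3$ and $P\ge1$, the number of $P$-rounds needed is

$$\Theta\Big(\frac{K\log n}{P}+h\min\{K,h\}\Big), \tag{5}$$

where

$$h=1+\frac{\log n}{\log(2+u)},\qquad u=P\min\Big\{1,\frac{\log n}{K}\Big\}.$$

**(c)** If $3\le K\le n$, every set is uniform, and all widths lie in $[1,W]$, the number of sweeps needed is

$$\Theta\big(\min\{K\log n,\ \log^2 n,\ \log nW\}\big). \tag{6}$$

The upper bounds are deterministic and yield an optimal solution together with $Z^*$. They count reading only. The lower bounds hold for randomized algorithms that return either one of these with probability at least $1/2$. They hold even when the sets are uniform and the whole row (1) is known in advance.

KNAPSACK, iterated until no variable is left, uses $O(\log n\log N)$ sweeps. By (a) this is optimal for $\log n\le K\le 2^{n^{1/5}}$. On known grids one sweep supplies the value and a subgradient of $\sum_k f_k$ at any point, so the same lower bound applies to every exact first order method.

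For $K\ge\log n$, (b) says that parallel reading gives linear speedup until $P$ is of order $K/\log n$, where $\Theta(\log^2n)$ rounds are needed. Raising $P$ from there to $K$ saves only a factor of order $(\log\log n)^2$. Statement (c) locates the difficulty in the unequal widths: with equal widths and $K\le n$, $O(\log n)$ sweeps suffice.

To our knowledge, the best earlier lower bound on the number of sweeps was the $\Omega(\log n)$ of ordered search; see [1], [14] for search in rounds. The lower bounds for parallel convex minimization in [2], [12] use functions that are not separable. The result closest in spirit is the $\Omega(\log^2 n)$ bound for Tarski fixed points [5], which also forces logarithmically many searches of logarithmic length. It uses a monotone map of two variables, whereas our functions have one variable and interact only through (1).

Section II transforms a search game into (LMCK). Section III analyzes the game and derives the lower bounds. Section IV gives the matching algorithms.

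¹ Some upper limit on $K$ is necessary, since $n$ sweeps read all the data.

## II. The Construction

Fix integers $D\ge160$ and $H,L,g,G\ge1$.

**The game.** A *node* of level $i$ is an integer $v$ with $0\le v<D^i$. Its children are the nodes $Dv+e$, $0\le e<D$, of level $i+1$. A *lock* is a triple $(i,v,q)$, where $0\le i<L$, $v$ is a node of level $i$, and $1\le q\le g$. Locks of one level with the same value of $\lfloor v/D^G\rfloor$ form a *family*.

The following hidden data are chosen independently and uniformly:

- for every lock, a *key* of $H$ digits in base $D$;
- digits $e_0,\dots,e_{L-1}\in\{0,\dots,D-1\}$;
- indices $q_0,\dots,q_{L-1}\in\{1,\dots,g\}$.

Put $v_0=0$ and $v_{i+1}=Dv_i+e_i$. The locks $m_i=(i,v_i,q_i)$ are *marked*.

A player proceeds in rounds, each consisting of several guesses. A *guess* names a lock and a string of $H$ digits. It *exposes* the key up to and including the first digit in which key and string differ, or the whole key if they agree. A lock is *open* once its whole key is exposed. At the end of each round the player sees the exposed digits and is told which open locks are marked. If $m_i$ is open, the player is also told $e_i$.

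**Hiding a minimizer.** A function value can reveal much more than one comparison. We prevent this by a nested interval construction, of the kind used for one dimensional lower bounds in [13].

Let $M=D^{H+1}$ and $U=M^{H+1}$. Write the integers $0,\dots,M-1$ with $H+1$ digits in base $D$. For such an integer $s$, let $I_r(s)$ be the interval spanned by the $D^r$ integers that agree with $s$ outside their last $r$ digits. Define

$$\psi_s(x)=\max_{0\le r\le H+1}M^r\operatorname{dist}(x,I_r(s)),\qquad x=-1,0,\dots,M. \tag{7}$$

**Proposition 1.**

(i) The function $\psi_s$ is convex, takes integer values in $[0,U]$, and vanishes only at $s$. Also $\psi_s(-1)=\psi_s(M)=U$.

(ii) If $0\le x<M$ and $x\ne s$, then $\psi_s(x)$ is determined by $x$ and the digits of $s$ up to and including the first in which $s$ and $x$ differ.

*Proof.* Each term of (7) is convex, and each distance is an integer not exceeding $M$. For $x\ne s$ let $r$ be the largest index with $x\notin I_r(s)$. The terms above $r$ vanish, term $r$ is at least $M^r$, and the terms below $r$ are at most $M^r$. So term $r$ attains the maximum.

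For $x=-1$ or $M$ this term equals $U$. Otherwise $r\le H$, the term is at most $U$, and the digits named in (ii) determine $r$ and $I_r(s)$. Q.E.D.

**The instance.** Put

$$B=M+1,\qquad \Gamma=D+2gB,\qquad \Lambda=2DU,$$

$$w_i=\Gamma^{L-1-i},\qquad \rho_i=D\Lambda^{L-i}\qquad(0\le i<L).$$

If a node $v$ of level $i\le L$ has digits $y_0,\dots,y_{i-1}$, most significant first, let

$$\mu_i(v)=\sum_{r<i}y_r\Lambda^{L-r}.$$

For every $i<L$ and every $q$ we build two *chains* of segments, each starting at the origin. All their segments have width $w_i$. Each chain consists of consecutive blocks $v=0,\dots,D^i-1$. A block has $B$ segments, and its breakpoints are labelled $x=-1,\dots,M$.

Let $\sigma$ be the key of $(i,v,q)$, regarded as an integer. Let $\varepsilon=e_i$ if this lock is marked, and $\varepsilon=0$ otherwise. In block $v$ put

$$\varphi(x)=\begin{cases}\psi_{D\sigma}(x)&\text{in the first chain,}\\ \psi_{D\sigma+\varepsilon}(M-1-x)&\text{in the second chain.}\end{cases}$$

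The segment from $x-1$ to $x$ receives the slope

$$\mu_i(v)+\rho_i\big(\varphi(x)-\varphi(x-1)\big). \tag{8}$$

Since $\varphi(-1)=\varphi(M)=U$, the cost at breakpoint $x$ of block $v$ is

$$w_i\Big[B\sum_{v'<v}\mu_i(v')+(x+1)\mu_i(v)+\rho_i\big(\varphi(x)-U\big)\Big]. \tag{9}$$

There is one further *terminal* chain. Its segments $j=1,\dots,D^L-1$ have width 1 and slope $\mu_L(j)-1$. Finally, set $b=gB\sum_{i<L}w_i$.

Within a block, the two functions $\varphi$ have their minima at mirror image positions, so their contributions to (1) add up to a constant. At a marked lock they leave $e_iw_i$ units unused. The next level has a much finer grid, and this remainder selects the block in which its optimum lies.

To obtain multiple choice sets, cut each nonterminal chain into pieces, one for each family of its level. Cut the terminal chain into pieces of $D^G$ segments, the last possibly shorter. Translate every piece to the origin. Assume that

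$$D^{G+H+2}\le n,\qquad (2gL+1)\max\{1,D^{L-G}\}\le K. \tag{10}$$

Then there are at most $K$ pieces, each with at most $n$ segments. Extend each piece to $n$ segments, using its own width and the slope $\Lambda^{L+2}$, which exceeds all the slopes above. Add sets of width 1 and this slope until there are $K$ sets.

Every set is uniform, and row (1) does not depend on the hidden data.

**Proposition 2.** The resulting data are convex, and the optimal vector $z$ is unique. If all hidden data other than $e_{L-1}$ are fixed, different values of $e_{L-1}$ give different optimal vectors and different values of $Z^*$.

*Proof.* Within a block the slopes are nondecreasing and lie within $\rho_iU$ of $\mu_i(v)$. Moreover,

$$\mu_i(v+1)-\mu_i(v)\ge\Lambda^{L-i+1}=2\rho_iU.$$

Hence the nonterminal chains are convex. The terminal chain is convex because $\mu_L$ is increasing.

Let $\lambda=\mu_L(v_L)$. For each $i<L$,

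$$0\le\lambda-\mu_i(v_i)=\sum_{r=i}^{L-1}e_r\Lambda^{L-r}<\rho_i .$$

The differences of $\varphi$ are at most $-1$ before its zero and at least $1$ after it. So in every chain of level $i$, the slopes pass from below $\lambda$ to above $\lambda$ at the zero of $\varphi$ in block $v_i$. In the terminal chain they do so after segment $v_L$. No slope equals $\lambda$.

Take exactly the segments of slope less than $\lambda$. The number taken from the two chains of a pair $(i,q)$ is

$$(v_iB+D\sigma+1)+(v_iB+M-D\sigma-\varepsilon)=(2v_i+1)B-\varepsilon .$$

Since $e_i=v_{i+1}-Dv_i$, the total width taken is

$$\sum_{i<L}w_i\big(gB+2gBv_i-e_i\big)+v_L
=b+\sum_{i<L}\Gamma^{L-1-i}(\Gamma v_i-v_{i+1})+v_L=b .$$

Thus the corresponding $z$ is feasible. It is the unique minimizer of $\sum_k(f_k(z_k)-\lambda z_k)$, and hence the unique optimum. Its terminal coordinates add up to $v_L$, and so determine $e_{L-1}$.

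Now let $e=e_{L-1}$ vary, and write $\mu=\mu_{L-1}(v_{L-1})$. Only two chains change their cost. By (9), the second chain of $m_{L-1}$ costs a constant minus $e\mu$. The terminal chain costs a constant plus $\sum_{y=1}^e(\mu+y\Lambda-1)$. Therefore

$$Z^*=\text{constant}+\sum_{y=1}^e(y\Lambda-1),$$

which is strictly increasing in $e$.² Q.E.D.

² The data can be made strictly convex, as in [15], by adding the known quantity $j/(n+1)$ to the $j$th slope of each set. No slope crosses $\lambda$, and the difference between consecutive values of $Z^*$ changes by less than 1.

**Proposition 3.** A deterministic algorithm for these instances can be simulated, round for round, by a player of the game. A read costs at most two guesses, made in the family to which the set belongs. Terminal and added sets cost no guesses. If the player opens $m_{L-1}$ with probability at most $1/10$, then the algorithm returns an optimal solution, or $Z^*$, with probability less than $1/2$.

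*Proof.* By (9), the only unknown quantity at a breakpoint is $\varphi(x)$, and it is known at the ends of a block. Otherwise let $y$ be the argument of $\psi$, namely $x$ or $M-1-x$. Guess the first $H$ digits of $y$ at the lock of the block. If the guess is wrong, Proposition 1(ii) gives $\varphi(x)$. If it is right, the lock opens and both $\sigma$ and $\varepsilon$ are known.

Fix all hidden data except $e_{L-1}$. If $m_{L-1}$ is not opened, the play and the output are the same for all $D$ values of $e_{L-1}$. By Proposition 2, the output is correct for at most one of them. The probability of success is therefore at most $1/10+1/D$. Q.E.D.

## III. The Lower Bounds

A player can open $m_0,m_1,\dots$ in turn, spending $H$ rounds on each. We must show that little is gained by working on deeper levels in the meantime, even though such work accumulates throughout the play.

**Proposition 4.** A deterministic player opens $m_{L-1}$ with probability at most $1/10$ in each of the following cases.

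(i) $L=1$, and at most $gH/20$ guesses are made in all.

(ii) There are at most $LH/2$ rounds, each with at most $\beta g$ guesses in each family, where $D\ge160(\beta+1)$ and $D^{G-1}\ge L^2$.

*Proof.* Condition on all the $e_i$ and $q_i$ and on the play before some round. The answers so far depend on the keys only through their exposed digits, so the other digits are independent and uniform.

Suppose a lock receives $x\ge1$ guesses in this round. More than $r\ge1$ new digits are exposed only if some guess matches the next $r$ digits. This has probability at most $xD^{-r}$. Hence the expected number of new digits is at most

$$1+\frac{x}{D-1}\le 2x. \tag{11}$$

(i) Until $m_0$ opens, the player makes the same guesses as in a play in which no lock is marked. That play is independent of $q_0$. The expected number of guesses at $m_0$, through the round in which it opens, is thus at most $H/20$. By (11), the expected number of its exposed digits is at most $H/10$. Markov's inequality gives the claim.³

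(ii) We first strengthen the player. Suppose that, at the start of a round, the deepest open marked lock is $m_{i-1}$, with $i=0$ if there is none. Then $v_i$ is known. If $i<L$, add one guess at each unopened lock $(i,v_i,q)$, agreeing with the digits already exposed. Continue these extra guesses after the original player stops. The original strategy is run unchanged and ignores the extra information. There are now at most $(\beta+1)g$ guesses per family per round, and no lock opens later than before.

Let $T_i$ be the first round at whose end some $m_j$ with $j\ge i$ is open, and let $T_{-1}=0$. *Stage $i$* consists of rounds $T_{i-1}+1,\dots,T_i$, and may be empty. In each of its rounds an extra guess exposes a new digit of $m_i$. Therefore

$$0\le T_i-T_{i-1}\le H. \tag{12}$$

For $j\ge i$, let $X_{ij}$ be the number of guesses at $m_j$ during stage $i$. We claim that

$$E[X_{ij}]\le(\beta+1)H\,D^{-\min\{j-i,\,G\}}. \tag{13}$$

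Consider an auxiliary play with the same keys, in which the marks of levels $i,\dots,L-1$ are erased. It depends only on the keys and on $e_r,q_r$ for $r<i$. Its guesses coincide with the real ones through round $T_i$.

Let $\mathcal A$ be the list of its guesses in the $H$ rounds following the opening of $m_{i-1}$. Take the first $H$ rounds if $i=0$, and let $\mathcal A$ be empty if $m_{i-1}$ never opens. If stage $i\ge1$ is nonempty, then $m_{i-1}$ opens in round $T_{i-1}$ in both plays. So in every case the guesses of stage $i$ belong to $\mathcal A$.

Condition on the data that determine the auxiliary play. If $j-i>G$, condition also on $e_i,\dots,e_{j-G-1}$. Now $\mathcal A$ is fixed, while $m_j$ is uniform over $gD^{\min\{j-i,G\}}$ locks of one fixed family. That family receives at most $(\beta+1)gH$ guesses of $\mathcal A$. This proves (13).

By the end of round $T_i$, the keys of $m_i,\dots,m_{L-1}$ have at least $H$ exposed digits in total. Whether a round belongs to a given stage is determined before the round starts, so we may sum (11) over rounds. Use its first bound for $m_i$ during stage $i$, and its second bound for all other combinations of lock and stage. This gives

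$$H\le E[T_i-T_{i-1}]+\frac{E[X_{ii}]}{D-1}+2\sum_{\substack{i'\le i\le j\\ i'<j}}E[X_{i'j}].$$

At most $r+1$ pairs in the sum have $j-i'=r$, and there are at most $L^2$ pairs altogether. By (13), the last two terms add up to at most

$$(\beta+1)H\Big[\frac1{D-1}+2\sum_{r\ge1}\frac{r+1}{D^{r}}+\frac{2L^2}{D^{G}}\Big]\le\frac{8(\beta+1)H}{D}\le\frac H{20}.$$

Summing over $i$, we obtain $E[LH-T_{L-1}]\le LH/20$. By (12), this random variable is nonnegative. Markov's inequality now gives $\Pr[T_{L-1}\le LH/2]\le1/10$. Q.E.D.

³ Plays with erased marks may produce answers that are impossible in the real game. We let the original player make no further guesses in that event.

**Theorem 1.** Let $n$ exceed a suitable absolute constant. In the ranges stated in (a), (b) and (c), the lower bounds in (4), (5) and (6) hold for every randomized algorithm that, on each instance, returns an optimal solution, or $Z^*$, with probability at least $1/2$. They hold for uniform sets, with row (1) known, and with integer coefficients of $O(\log^3N)$ bits.

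*Proof.* By fixing the random choices of the algorithm, it suffices to rule out a deterministic algorithm that succeeds with probability at least $1/2$ on our random instance. We choose parameters and apply Propositions 3 and 4.

(a) Take

$$g=1,\qquad \beta=4,\qquad D=800,\qquad G=H=\lfloor\tfrac12\log_Dn\rfloor-1.$$

A family corresponds to two sets, so a sweep makes at most four guesses in it. Let $L\ge1$ be the largest integer satisfying (10). Then $L\le G+\log K=O(n^{1/5})$, while $D^{G-1}\ge n^{1/2}D^{-3}$. Thus $D^{G-1}\ge L^2$ for large $n$, and more than $LH/2$ sweeps are needed.

If $L<G$, maximality gives $2L+3>K$. If $L\ge G$, then $L=\Omega(\log n)$, and maximality gives $(2L+3)D^{L+1-G}>K$, so that also $L=\Omega(\log K)$. In both cases $L=\Omega(\min\{K,\log N\})$.

(b) First take

$$L=G=1,\qquad D=160,\qquad g=\lfloor(K-1)/2\rfloor,\qquad H=\lfloor\log_Dn\rfloor-3.$$

By Proposition 4(i), more than $gH/40=\Omega(K\log n)$ reads are needed. This gives the first term of (5), and shows that at least one round is needed.

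For the second term put

$$L_0=\min\{\lfloor(K-1)/2\rfloor,\lfloor\log n\rfloor\},\qquad g=\Big\lfloor\frac{K-1}{2L_0}\Big\rfloor\ge\max\Big\{1,\frac{K}{6\log n}\Big\}.$$

A round makes at most $2P\le12ug$ guesses. Take

$$\beta=\lceil12u\rceil,\qquad D=160(\beta+1),\qquad H=\lfloor\tfrac12\log_Dn\rfloor-1 .$$

Note that $\log D=\Theta(\log(2+u))$. If $H<1$, then $h=O(1)$ and the bound of one round suffices. Otherwise $H=\Theta(h)$. Put $G=L=\min\{L_0,H\}$, which is $\Omega(\min\{K,h\})$. Both (10) and $D^{G-1}\ge L^2$ hold. Hence more than $LH/2=\Omega(h\min\{K,h\})$ rounds are needed.

(c) Use the parameters of (a), with $L$ replaced by $\min\{L,\,1+\lfloor\log_\Gamma W\rfloor\}$. All widths now lie in $[1,W]$. Since $\Gamma\le n$ for large $n$, we have $H(1+\lfloor\log_\Gamma W\rfloor)=\Omega(\log nW)$. This gives (6).

In all three cases $L=O(\log N)$, $\log\Gamma=O(\log N)$ and $\log\Lambda=O(\log^2n)$. The bound on the coefficients follows. Q.E.D.

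## IV. Matching Algorithms

We now allow arbitrary sorted convex data, with no coefficient $a_{kj}$ or $c_{kj}$ known in advance. Read the first and last segment of each set. This disposes of the infeasible and trivial cases, so we may assume that $b'=b-\sum_ka_{k0}$ is positive and at most the total width. We retain the endpoints found, but treat all segments as unread.

Order the segments by slope, breaking ties by $k$ and then by $j$, and denote this order by $\prec$. Let $S(p)$ be the total width of the segments $\preceq p$. Call $p$ *low* if $S(p)<b'$, and *high* otherwise. Let $p^*$ be the first high segment. An optimal solution takes all low segments and the required fraction of $p^*$.

A *gap* $V$ is a maximal run of unread segments in one set, and $|V|$ is the number of its segments. Let $l(V)$ and $r(V)$ be the read segments on its left and right. A missing neighbor is replaced by $-\infty$, which is low, or $+\infty$, which is high. The gap *covers* $p$ if $l(V)\preceq p\prec r(V)$. It is *essential* if $l(V)$ is low and $r(V)$ is high.

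For a read segment $p$, define two estimates of $S(p)$:

- $S^-(p)$ counts, in each set, the width through the last read segment $\preceq p$;
- $S^+(p)$ counts, in each set, the width before the first read segment $\succ p$.

If there is no such segment, the set contributes zero to $S^-(p)$, or its whole width to $S^+(p)$, respectively. Both estimates can be computed from the answers received, and $S^-(p)\le S(p)\le S^+(p)$. Their difference is the width of the gaps covering $p$.

Call $p$ *settled low* if $S^+(p)<b'$, and *settled high* if $S^-(p)\ge b'$. We regard $\pm\infty$ as settled. The estimates are nondecreasing in $p$, and further reading only tightens them. Hence settled segments stay settled, and the unsettled ones form an interval among the read segments.

**Proposition 5.** Let $p$ be a read segment.

(i) If no essential gap covers $p$, then $p$ is settled.

(ii) Among the gaps covering $p$, select the $Q$ with largest $r(V)$ and the $Q$ with smallest $l(V)$, or all of them if there are fewer than $Q$. The selection contains either at least $Q$ essential gaps or every essential gap covering $p$.

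*Proof.* Suppose $p$ is low. Every gap covering $p$ has $l(V)$ low, so it is essential exactly when $r(V)$ is high. The essential ones therefore come first in decreasing order of $r(V)$. If there are none, $S^+(p)$ counts only low segments, and $S^+(p)<b'$.

Suppose $p$ is high. Every gap covering $p$ has $r(V)$ high, and the essential ones come first in increasing order of $l(V)$. If there are none, every gap covering $p$ has $l(V)\succeq p^*$. Then $S^-(p)$ counts all segments $\preceq p^*$, and $S^-(p)\ge b'$. Q.E.D.

Once no essential gap remains, all read segments are settled, so this condition can be recognized. The last low and first high segments of each set, where they exist, have then been read. These give the optimal solution and $Z^*$.

Fix an integer $t\ge2$. To *split* a gap $V$ is to read at most $t-1$ of its segments, called its *separators*, so that each remaining run has at most $|V|/t$ segments. The gaps produced in one set by repeated splitting form a tree with at most

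$$d=\lfloor\log_tn\rfloor+1$$

levels. The essential ones lie on a single path from the root. Thus

$$\text{at most } Kd \text{ essential gaps are ever split.} \tag{14}$$

**Proposition 6.** After the initial reads, (LMCK) can be solved in at most $Kd$ rounds of at most $2(t-1)$ reads each.

*Proof.* If some read segment is unsettled, apply Proposition 5(ii) to it with $Q=1$, and split the selected gaps. By Proposition 5, at least one of them is essential. If all read segments are settled, the essential gaps can be recognized, and we split one. Now use (14). Q.E.D.

Pairing two moves of which one must be useful is in the spirit of tentative prune-and-search [11]. The parallel version below is analyzed by the argument familiar from best-first branch and bound [10]: each round either does a full quota of useful work or advances the whole useful frontier.

Call a gap, whether or not it has since been split, *sure* if $l(V)$ is settled low and $r(V)$ is settled high. Sure gaps are essential, and each root is sure. Let $V_k$ be the deepest sure gap of set $k$. The set is *finished* if $V_k$ has been split and its separators are settled.

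A finished set has no unsplit essential gap, since otherwise a child of $V_k$ would be sure. In any other set, an unsplit essential gap lies inside $V_k$.

The algorithm has integer parameters $t\ge4$ and $Q\ge1$.

**Algorithm PIVOTS**

1. Determine the unfinished sets and their gaps $V_k$, and let $\Phi$ be the sum of their sizes $|V_k|$. If $\Phi\le K$, go to 4. Otherwise split those $V_k$ that are not yet split, $Q$ per round.

2. Give each separator of these $V_k$ the weight $|V_k|$. Scan the separators in the order $\prec$. Declare the current one a *pivot* whenever the weight accumulated since the preceding pivot exceeds $\Phi/t$.

3. While some pivot is unsettled, perform the following round: for every unsettled pivot, split the gaps selected in Proposition 5(ii). When all pivots are settled, go to 1.

4. Read all segments of the gaps $V_k$ of the unfinished sets, and stop.

**Proposition 7.** Steps 1–3 take at most $Kd/Q+2d(d+1)$ rounds in all, each with at most $2t^3Q$ reads. Step 4 takes at most $K$ reads and leaves no essential gap.

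*Proof.* The separators in step 2 have total weight less than $t\Phi$, so there are fewer than $t^2$ pivots. This bounds the reads per round. The statement about step 4 follows from the remarks preceding the algorithm.

After step 3, the unsettled separators lie in one of the open intervals into which the pivots divide the order. Their weight is at most $\Phi/t$. The sets containing them therefore contribute at most $\Phi/t$ to the next value of $\Phi$. Every other set is finished, or its $V_k$ is replaced by a proper descendant. So $\Phi$ is multiplied by at most $2/t\le t^{-1/2}$. Initially $\Phi=Kn$, and $t^d>n$. Hence there are at most $2d$ iterations.

Call a round *full* if it splits at least $Q$ essential gaps. By (14), there are at most $Kd/Q$ full rounds. Each execution of step 1 has at most one other round.

In an execution of step 3, let $p$ be a pivot that remains unsettled until the last round. Before every round some unsplit essential gap covers $p$. Consider the least depth of such a gap. It never decreases, because the parent of an essential gap covering $p$ is also essential and covers $p$. By Proposition 5(ii), a round that is not full splits all these gaps, so the least depth increases or no such gap remains. Thus step 3 has at most $d$ rounds that are not full. Q.E.D.

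**Theorem 2.** In the ranges stated in (a), (b) and (c), deterministic algorithms attain the upper bounds in (4), (5) and (6).

*Proof.* (a) Proposition 6 with $t=2$ uses $O(K\log n)$ reads, and hence at most that many sweeps.

The bound $O(\log n\log N)$ comes from the iteration of [15], which we recall. Keep in each set the interval of segments not yet known to be low or high. Read the middle segment of each interval. Let $p$ be their median, weighted by the numbers of segments in the intervals. Simultaneous binary searches compute $S(p)$ in $O(\log n)$ sweeps. This classifies at least a quarter of the remaining segments, so $O(\log N)$ iterations suffice. One more sweep reads the endpoints needed for the solution.

(b) Put

$$t=\max\{4,\lfloor u^{1/4}\rfloor\},\qquad Q=\lceil P/t^3\rceil .$$

Then $d=O(h)$ and $t^3\le64P$. A round of Proposition 6 or 7 has $O(P)$ reads, and can be carried out in a constant number of $P$-rounds. The initial reads and step 4 take $O(1+K/P)$ rounds.

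We have $Kd/Q\le Kdt^3/P$. If $t=4$, this is $O(K\log n/P)$. Otherwise $t^4\le u\le(P\log n)/K$, and so

$$\frac{Kdt^3}{P}\le\frac{d\log n}{t}\le d^2 .$$

Thus PIVOTS takes $O(K\log n/P+h^2)$ rounds, while Proposition 6 gives $O(Kh)$. The better of the two satisfies (5).

(c) In view of (a) and $K\le n$, it remains to prove the bound $O(\log NW)$. We use a scaling argument related to those for selection in sorted lists [6], [9].

Call a gap *live* unless $r(V)$ is settled low or $l(V)$ is settled high. Essential gaps are live. Let $Y$ be the total width of the live gaps. In seven sweeps, divide the segments of the live gaps of each set into runs containing at most one eighth of them. Since the sets are uniform, any collection of live gaps with at most one from each set now has width at most $Y/8$.

If all read segments are settled, the live gaps form such a collection. Otherwise let $p$ and $p'$ be the first and last unsettled read segments. Each live gap is of at least one of three kinds.

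- Those with $l(V)\prec p$ have $r(V)\succeq p$. There is at most one per set.
- Those with $r(V)\succ p'$ have $l(V)\preceq p'$. Again there is at most one per set.
- The others lie between $p$ and $p'$. Their total width is at most
$$S^-(p')-S^-(p)<S^+(p)-S^-(p)\le Y/8 .$$
The first inequality holds because $S^-(p')<b'\le S^+(p)$. The second holds because all gaps covering $p$ are live.

So seven sweeps reduce $Y$ to at most $3Y/8$. Initially $Y\le NW$, and no live gap remains once $Y<1$. Q.E.D.
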